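# A Short Proof of Unbounded Merge Behavior in Graph Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy agglomeration stalls when every merge of two clusters worsens its objective function. Görke, Schumm and Wagner proved that this never happens for eight intercluster measures based on edge counts, density, conductance and expansion. We give a short, self-contained proof for all eight. One inequality about the lighter side of a cut, followed by one summation, replaces the case analyses for conductance and expansion. A single merge, that of a densest pair, settles the remaining measures.

## 1 Introduction

Bottom-up graph clustering rests on the expectation that clusters become better separated as they grow. Whether a given measure meets this expectation is not obvious. A merge can raise an average by removing one of its small terms, and the denominator of conductance shrinks once a cluster holds more than half of the total volume. Görke, Schumm and Wagner [2] decided the question for fourteen measures. Their main structural result [2, Prop. 3], which is the subject of this work, states that eight of them always admit a non-increasing merge. Their later experimental study [3] draws on it to interpret the coarseness of computed clusterings.

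The only earlier proof we know of is the one in [2, App. B]. Most of its effort goes into conductance. The maximum requires three cases, distinguished by volume. The average requires a preliminary reduction and four more cases, distinguished by the number of clusters above the mean. The last of these is a chain of estimates on the edges between clusters. In related work, Daneshgar et al. [1, Prop. 1(c)] use a weighted sum over all merges to treat the mean ratio of cut size to cluster weight. Their denominator does not take the minimum over the two sides of the cut, so their bound does not directly apply to conductance.

We treat conductance and expansion together and need no case analysis. Our main observation is that if no merge with a worst cluster helps, then this cluster is the only one above the mean. This determines the lighter side of every relevant cut, and a contradiction follows without counting edges between pairs of clusters. From [2] we keep the ideas of measuring deviations from the mean, of passing to the complement of a heavy set, and of summing over the partners of a bad cluster. Our treatment of density is a linearized form of their vectorial argument, with one choice of merge for all measures. Bounding the conductance of a union through its parts is standard (see, e.g., [4]). The proofs below rely on no cited result.

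**Notation and Preliminaries.** We follow the notation of [2]. Let $G=(V,E)$ be a simple undirected graph. A *clustering* $\mathcal C$ is a partition of $V$ into nonempty *clusters*. For disjoint $S,T\subseteq V$, let $m_{S,T}$ be the number of edges joining them. We write
$$\bar S:=V\setminus S,\qquad x_S:=m_{S,\bar S},\qquad n_S:=|S|,\qquad v_S:=\sum_{u\in S}\deg(u).$$
The *merge* $\{A,B\}$ replaces two distinct clusters $A$ and $B$ by $AB:=A\cup B$.

## 2 Intercluster Measures for Clusterings

Let the *weight* $w$ be either the volume $v$ or the cardinality $n$, and set
$$\varphi(S):=\frac{x_S}{\min\{w_S,w_{\bar S}\}}.$$
This is the *conductance* of $S$ if $w=v$ and its *expansion* if $w=n$. Table 1 lists the eight measures. Low values indicate high quality.

Whenever a denominator vanishes, so does its numerator, and we read the fraction as $0$. An empty maximum is also $0$. Thus isolated vertices are permitted, and the clustering $\{V\}$ has the best possible value, as stipulated in [2].

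**Table 1:** Intercluster measures. Here $C$ ranges over the clusters of $\mathcal C$, and $\{C,D\}$ over pairs of distinct clusters.

| measure | abbreviation | value |
|---|---|---|
| number of intercluster edges | nxe | $\sum_{\{C,D\}} m_{C,D}$ |
| global density | gxd | $\sum_{\{C,D\}} m_{C,D}\big/\sum_{\{C,D\}} n_Cn_D$ |
| maximum pairwise density | mpxd | $\max_{\{C,D\}} m_{C,D}/(n_Cn_D)$ |
| maximum isolated density | mixd | $\max_C x_C/(n_Cn_{\bar C})$ |
| maximum isolated conductance, expansion | mixc, mixe | $\max_C\varphi(C)$ |
| average isolated conductance, expansion | aixc, aixe | $\frac1{\lvert\mathcal C\rvert}\sum_C\varphi(C)$ |

## 3 Merge Behavior

A measure has *unbounded merge behavior* if every clustering with two or more clusters admits a merge that does not increase it.

**Proposition 1 ([2, Prop. 3]).** *Each of* nxe, gxd, mpxd, mixd, mixc, mixe, aixc *and* aixe *has unbounded merge behavior.*

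Lemma 2 covers the first four measures, Corollary 4 covers mixc and mixe, and Lemma 5 covers aixc and aixe. Throughout, we fix a clustering $\mathcal C$ with $k\ge2$ clusters.

### 3.1 Density and Counting

**Lemma 2.** *A merge $\{A,B\}$ that maximizes $m_{A,B}/(n_An_B)$ increases none of* nxe, mpxd, gxd *and* mixd.

*Proof.* No merge creates an intercluster edge, which settles nxe. Let $\rho:=m_{A,B}/(n_An_B)=\mathsf{mpxd}(\mathcal C)$. Adding up the inequalities $m_{C,D}\le\rho\,n_Cn_D$ gives $\mathsf{gxd}(\mathcal C)\le\rho$, as well as $m_{S,T}\le\rho\,n_Sn_T$ for all disjoint unions of clusters $S,T$. Hence no merge increases mpxd, and $\mathsf{mixd}(\mathcal C)\le\rho$.

Let $\beta$ be the current value of gxd or of mixd, and put $e(S,T):=m_{S,T}-\beta\,n_Sn_T$. This function is symmetric and additive in each argument, and $e(A,B)\ge0$ because $\beta\le\rho$.

The bound $\mathsf{gxd}\le\beta$ says that $\sum_{\{C,D\}}e(C,D)\le0$. The merge preserves it, since it subtracts $e(A,B)$ from the sum. The bound $\mathsf{mixd}\le\beta$ says that $e(C,\bar C)\le0$ for every cluster $C$. The merge preserves it, since
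$$e(AB,\overline{AB})=e(A,\bar A)+e(B,\bar B)-2e(A,B)\le0.\qquad\square$$

### 3.2 Conductance and Expansion

Call a set $L\subseteq V$ *light* if $w_L\le w_{\bar L}$. Every cut has a light side, and every subset of a light set is light. The next lemma bounds the value of a cut by a weighted mean over the clusters on its light side.

**Lemma 3.** *Let $S$ be a union of clusters with $\varphi(S)>0$, and let $L\in\{S,\bar S\}$ be light. Then $w_L>0$ and*
$$\varphi(S)\le\sum_{C\in\mathcal C,\ C\subseteq L}\frac{w_C}{w_L}\,\varphi(C).\tag{1}$$

*Proof.* We have $\varphi(S)=x_L/w_L$, so $w_L>0$. Each edge leaving $L$ leaves one of its clusters, and these clusters are light. Thus $x_L\le\sum_{C\subseteq L}x_C=\sum_{C\subseteq L}w_C\,\varphi(C)$. $\square$

A weighted mean is at most its largest term. Hence $\varphi(AB)\le\max_{C\in\mathcal C}\varphi(C)$ for every merge $\{A,B\}$ (trivially so if $\varphi(AB)=0$).

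**Corollary 4.** *No merge increases* mixc *or* mixe.

**Lemma 5.** *Let $B\in\mathcal C$ maximize $\varphi$. Then some merge $\{A,B\}$ does not increase the average of $\varphi$ over the clusters.*

*Proof.* Let $\beta\ge0$ be this average and put $\delta(S):=\varphi(S)-\beta$. Then $\sum_{C\in\mathcal C}\delta(C)=0$ and $\delta(B)\ge0$. Merge $\{A,B\}$ changes the average by $\bigl(\delta(AB)-\delta(A)-\delta(B)\bigr)/(k-1)$. Suppose, for a contradiction, that
$$\delta(A)+\delta(B)<\delta(AB)\qquad\text{for all clusters }A\ne B.\tag{2}$$
Corollary 4 gives $\delta(AB)\le\delta(B)$, so $\delta(A)<0$ for all $A\neq B$.

Now fix $A\ne B$. We have
$$\delta(AB)>\delta(A)+\delta(B)=-\sum_{C\ne A,B}\delta(C)\ge0,$$
that is, $\varphi(AB)>\beta$. By Lemma 3, a light side of the cut $(AB,\overline{AB})$ contains a cluster of value greater than $\beta$. This cluster can only be $B$. So $AB$ is light, and hence so is $B$. Subtracting $\beta$ from both sides of (1), with $S=L=AB$, and using (2), we get
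$$\delta(A)+\delta(B)<\frac{w_A\,\delta(A)+w_B\,\delta(B)}{w_A+w_B},\qquad\text{that is,}\qquad w_A\,\delta(B)+w_B\,\delta(A)<0.$$

Sum the last inequality over all $A\ne B$. Since $\sum_{A\ne B}\delta(A)=-\delta(B)$, this yields
$$(w_{\bar B}-w_B)\,\delta(B)<0.$$
But $B$ is light and $\delta(B)\ge0$, so both factors are nonnegative, a contradiction. $\square$

Taking $w=v$ and $w=n$ settles aixc and aixe, which completes the proof of Proposition 1.

## 4 Concluding Remarks

Like the original argument, ours shows where to find a non-increasing merge. By Lemma 2 and Corollary 4, merging a densest pair works for six of the eight measures at once. For aixc and aixe, it suffices to try the $k-1$ partners of any worst cluster.

The proofs also apply verbatim to graphs with nonnegative edge weights and positive vertex weights, if counts are replaced by total weights. Indeed, Sect. 3.2 uses only that $w$ is nonnegative and additive, and that $x$ is nonnegative, subadditive, invariant under complementation, and zero on sets of weight zero. It therefore covers hypergraph cuts as well.
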